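\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pET}{p_{\mathrm{ET}}}
\newcommand{\pLR}{p_{\mathrm{LR}}}
\newcommand{\pD}{p_{\mathrm{dens}}}

\begin{document}

\title[Near-coincidence of two-sided p-values]{Near-coincidence of exact
two-sided p-values: sharp logarithmic stability and asymmetric examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how asymmetric a null law can be when its equal-tail and
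likelihood-ratio (LR) $p$-values almost agree. The setting is a single null
parameter in a steep natural exponential family (NEF) with a positive density
on an interval. Asymmetry is the Wasserstein distance between the null law and
its reflection about the mean, in units of the subexponential norm. If the two
$p$-values differ by at most $\eps$, the largest possible asymmetry has exact
order $\log\log(1/\eps)/\log(1/\eps)$ as $\eps\to0$. This order is attained by
smooth laws whose equal-tail and LR tests are identical at every level above
$\eps$. The same agreement between the equal-tail and UMPU tests would force
asymmetry $O(\eps\log(1/\eps))$.

For the density-ordered and LR $p$-values, we prove that exact coincidence at
one null forces symmetry, and we obtain the same logarithmic lower bound with
asymmetry measured in total variation. We prove no quantitative upper bound for
this pair. For either LR pair, exact coincidence at one sample size and three
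incommensurably spaced nulls characterizes the Gaussian NEF, and two nulls do
not suffice.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A two-sided $p$-value depends on a rule for comparing an observation in the left
tail with one in the right tail. Four rules are in common use for a continuous
one-parameter exponential family. They are based on equal tail probabilities
(ET), on the null density, on the uniformly most powerful unbiased (UMPU) tests,
and on the likelihood ratio; see Gibbons and Pratt \cite{GP} and Lehmann and
Romano \cite{LR}. All four give the same answer under a symmetric, strictly
unimodal null. This paper asks how much symmetry can be recovered from their
agreement.

Exact agreement has been studied as a characterization problem. Bar-Lev, Bshouty
and Letac \cite{BBL} showed that, among smooth steep NEFs, only the normal,
gamma and inverse-Gaussian families have identical UMPU and LR tests at all
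nulls and levels. Bar-Lev and Hoessly \cite{BH} considered the other five pairs.
For the three pairs that do not involve LR, they proved under regularity
conditions that coincidence at a fixed null is equivalent to symmetry of the
null law \cite[Theorem~3.3]{BH}.

Their results for the ET--LR and density--LR edges need coincidence at every
null. For ET--LR they obtain Gaussianity within the power-variance class, or
when coincidence persists along unbounded sample sizes. For density--LR they
need unbounded sample sizes and a local Edgeworth hypothesis. They relate the
difficulty to the mean--median conjecture of Letac, Mattner and Piccioni
\cite{LMP}.

The LR ordering has a feature that the other three lack. It is the ordering by
the Cram\'er transform of the null law, so a remote tail of very small
probability can change it near the center. We measure this effect. Let $\As(P)$
be the Wasserstein distance between the null law $P$ and its reflection about
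the mean, let $\|P\|$ be the subexponential norm of the centered law, and put
\[
\gamma(\eps)=\frac{\log\log(1/\eps)}{\log(1/\eps)}.
\]
Our main result is that, as $\eps\to0$,
\begin{equation}\label{eq:main}
\sup\Big\{\frac{\As(P)}{\|P\|}:\ \sup_x|\pET(x)-\pLR(x)|\le\eps\Big\}
\asymp\gamma(\eps),
\end{equation}
where $P$ ranges over members of steep NEFs with a positive density on an
interval.

Stability of characterization theorems is a classical subject; see Kagan, Linnik
and Rao \cite{KLR}. We know of no earlier stability estimate for the
characterizations in \cite{BBL,BH}. Since $\pET$ is twice the half-space depth,
the problem is also related to comparisons between depth and the Cram\'er
transform, such as those of Giannopoulos and Tziotziou \cite{GTz} and Pafis
\cite{Pafis}. Those works compare the sizes of the two functions for log-concave
measures. Here the hypothesis is that their level sets nearly agree, and there
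is no shape restriction.

There are four contributions. First, Theorem~\ref{thm:lower} gives the lower
bound in \eqref{eq:main}. Its examples satisfy the standing assumption of
\cite{BH}, and their two tests are identical at every level above $\eps$. The
construction also works for density--LR, with asymmetry measured in total
variation. Thus neither LR edge admits a stability bound by a power of $\eps$ in
the respective distance. Second, Theorem~\ref{thm:upper} gives the matching
upper bound for ET--LR. Third, Theorem~\ref{thm:dens} shows that exact
density--LR coincidence at one null forces symmetry. Fourth,
Corollary~\ref{cor:three} reduces the hypotheses of the Gaussian
characterizations for both LR edges to one sample size and three incommensurably
spaced nulls.

Section~2 fixes notation and describes the LR acceptance intervals. Section~3
contains the fixed-null theorems, and Section~4 their consequences for samples.
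Section~5 constructs the examples, and Section~6 discusses what remains open.
The appendices prove a single-crossing inequality and the asymptotic estimate
needed for the examples.

\section{Definitions and preliminaries}

\subsection{Natural exponential families and two-sided $p$-values}

Let $\mu$ be a positive measure on $\R$ with Laplace transform
$L(\theta)=\int e^{\theta x}\mu(dx)\in(0,\infty]$, and put $k=\log L$. We
suppose that $\Theta=\mathrm{int}\{L<\infty\}$ is nonempty. The NEF generated by
$\mu$ consists of the laws $P_\theta(dx)=e^{\theta x-k(\theta)}\mu(dx)$,
$\theta\in\Theta$.

\begin{assumption}\label{ass:main}
The measure $\mu$ has a Lebesgue density that is positive on an open interval
$S$ and zero elsewhere. The NEF is steep, that is, $k'(\Theta)=S$.
\end{assumption}

This is \cite[Assumption~2.5]{BH} without the smoothness requirement.

Fix a null law $P=P_{\theta_0}$ with density $f$, distribution function $F$ and
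mean $m$, and let $X\sim P$. We take $P$ as the generating measure, so that
$\theta_0=0$ and $k(0)=0$. The symbols $\PP$ and $\E$ without subscript refer to
$P$. The negative logarithm of the generalized likelihood ratio is the Cram\'er
transform
\[
I(x)=\sup_\theta\{\theta x-k(\theta)\}.
\]
For $x\in S$, the three $p$-values that we study are
\begin{gather*}
\pET(x)=2\min\{F(x),1-F(x)\},\qquad \pD(x)=\PP\{f(X)\le f(x)\},\\
\pLR(x)=\PP\{I(X)\ge I(x)\}.
\end{gather*}
They are invariant under affine changes of the observation. For the rest of this
section and in Section~3 we take $m=0$. Then $L\ge1$.

\subsection{Likelihood-ratio acceptance intervals}

On $S$ the function $I$ is analytic and strictly convex, with
$I'=(k')^{-1}$ and $I(0)=I'(0)=0$. It tends to infinity at both ends of $S$. At
an infinite end this follows from convexity. At a finite end $x^*$ it follows
from lower semicontinuity and $I(x^*)=-\log\PP(X=x^*)=\infty$. Hence
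\[
\{I\le t\}=[-A(t),B(t)]\subset S,\qquad t\ge0,
\]
where $A$ and $B$ are continuous, strictly increasing and zero at $0$. Put
\[
c(t)=\frac{B(t)-A(t)}2,\qquad u(t)=I'(B(t)),\qquad v(t)=-I'(-A(t)).
\]
Thus $c$ is the midpoint of the acceptance interval. The functions $u$ and $v$
are strictly increasing, and $B'=1/u$ and $A'=1/v$ on $(0,\infty)$.

\begin{lemma}\label{lem:basic}
Let $t>0$, $u=u(t)$ and $v=v(t)$.
\begin{enumerate}[label=(\roman*)]
\item For $\theta>0$ we have $\theta B(t)\le t+k(\theta)$ and
$\theta A(t)\le t+k(-\theta)$, with equality at $\theta=u$ and $\theta=v$,
respectively.
\item Each of $\PP\{X\ge B(t)\}$ and $\PP\{X\le-A(t)\}$ is at most $e^{-t}$.
\item $L(u)\le e^{2uc(t)}L(-u)$ and $L(-v)\le e^{-2vc(t)}L(v)$.
\item If $c'(t)=0$, then $u=v$ and $L(u)=e^{2uc(t)}L(-u)$. Equivalently,
$\E\sinh\{u(X-c(t))\}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) restates $I(B(t))=I(-A(t))=t$, and (ii) is Chernoff's bound.
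Subtracting the two relations in (i) at $\theta=u$, and again at $\theta=v$,
gives (iii). Since $2c'=1/u-1/v$, part (iv) follows from (iii).
\end{proof}

Part (i) is the usual formula for the inverse of a Cram\'er transform; see
\cite[Chapter~2]{BLM}.

\subsection{Measuring asymmetry}

Let $W_1$ be the Wasserstein distance of order one, and let $q=F^{-1}$. Define
\begin{gather*}
\As(P)=W_1(X-m,\,m-X)=\int_0^1|q(p)+q(1-p)-2m|\,dp,\\
\|P\|=\inf\{s>0:\E e^{|X-m|/s}\le2\}.
\end{gather*}
The quantile midpoint in the integrand is the symmetry function of Doksum
\cite{Doksum}. The law $P$ is symmetric if and only if $\As(P)=0$. The norm
$\|P\|$ is finite because $\theta_0$ is an interior parameter, and the ratio
$\As(P)/\|P\|$ is affine invariant.

\begin{remark}[A benchmark without LR]\label{rem:umpu}
Suppose that the ET and UMPU tests agree at all levels above $\eps$. The
unbiasedness equation gives $\int_p^{1-p}(q-m)=0$ for $\eps/2<p<1/2$.
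Differentiating, as in \cite[Lemma~A.1]{BH}, we get $q(p)+q(1-p)=2m$ for these
$p$. Markov's inequality gives $|q(p)-m|\le\|P\|\log(2/\min\{p,1-p\})$, so
\[
\As(P)\le2\eps\{1+\log(4/\eps)\}\,\|P\|.
\]
\end{remark}

\section{Exact and approximate coincidence at a fixed null}

\subsection{A stability bound for the equal-tail--LR edge}

\begin{theorem}[Upper bound]\label{thm:upper}
There are absolute constants $C,\eps_0>0$ with the following property. Suppose
that Assumption~\ref{ass:main} holds, that $0<\eps<\eps_0$, and that
$|\pET-\pLR|\le\eps$ on $S$ for the null law $P$. Then
\[
\As(P)\le C\,\|P\|\,\gamma(\eps).
\]
In particular, $P$ is symmetric if $\pET=\pLR$.
\end{theorem}

The proof compares $B$ with a concave function of $A$, in the manner of a
barrier argument for the maximum principle. At a point of contact, one tilted
law must have almost no mass to the right. The single-crossing inequality of
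Appendix~A then gives a contradiction.

\begin{proof}
Rescale so that $\|P\|=1$, and hence $\E e^{|X|}\le2$. Write
\[
\eps=e^{-10N},\qquad \rho=\frac{20\log N}{N}.
\]
Throughout, $N$ exceeds a sufficiently large absolute constant. We prove that
$\As(P)\le804\rho$, which suffices because $\rho\le200\gamma(\eps)$.

\emph{Stage 1: a cutoff.}
Since $L\ge1$ and $x^2e^{|x|/2}\le\frac52e^{|x|}$, we have $k''\le5$ on
$[-\frac12,\frac12]$. Therefore
\begin{equation}\label{eq:small}
|k'(\theta)|\le5|\theta|\qquad(|\theta|\le\tfrac12).
\end{equation}
By steepness, $\theta\max\{k'(\theta),-k'(-\theta)\}$ increases continuously
from $0$ to $\infty$ on the positive part of $\Theta\cap(-\Theta)$. Let $\eta$
be the point where it equals $2N$. By \eqref{eq:small}, $\eta\ge\frac12$. After
replacing $X$ by $-X$ if necessary, and writing $y=-k'(-\eta)$, we are in one of
two cases:
\begin{enumerate}[label=(\alph*)]
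\item $N\le\eta y\le2N$ and $k(\eta)\le k(-\eta)$;
\item $\eta y=2N$ and $\eta k'(\eta)\le N$.
\end{enumerate}
Indeed, (a) can be arranged when both numbers $\eta|k'(\pm\eta)|$ are at least
$N$, and (b) otherwise.

In both cases $y\le4N$, and convexity gives $k(\pm\eta)\le\eta y$. The
inequalities $x^+\le e^{\eta x}/\eta$ and $x^+\le e^x$ now yield
\begin{equation}\label{eq:excess}
\E(\pm X-y)^+\le\min\{y/N,\,2e^{-y}\}\le\rho .
\end{equation}
If $y\le200\rho$, then $\As(P)\le2\E|X|=4\E X^+\le804\rho$. So assume that
$y>200\rho$. Put $t_*=I(-y)$, so that $A(t_*)=y$ and $v(t_*)=\eta$.

\emph{Stage 2: coupling $X$ with its reflection.}
Evaluate the hypothesis at the endpoint of $[-A(t),B(t)]$ that has the smaller
tail probability. This gives
\begin{equation}\label{eq:tails}
|\PP\{X>B(t)\}-\PP\{X<-A(t)\}|\le\eps\qquad(t\ge0).
\end{equation}
Define an increasing map $j$ on $S$ by $j(B(t))=A(t)$ and $j(-A(t))=-B(t)$. Put
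$Y=j(X)$ and $T=I(X)$. Then
\[
X-Y=B(T)-A(T),\qquad B(T)=\max\{X,-Y\}.
\]
We have $I(x)\ge|x|-\log2$, so $A(t),B(t)\le t+\log2$. Also
$\PP(T\ge t)\le2e^{-t}$. Hence $\E\{A(T)+B(T)\}\le6$, and both $\PP(|X|>x)$ and
$\PP(|Y|>x)$ are at most $4e^{-x}$. By \eqref{eq:tails}, the distribution
functions of $Y$ and $-X$ differ by at most $\eps$. Consequently
\begin{equation}\label{eq:W1}
W_1(Y,-X)\le2\int_0^\infty\min\{\eps,4e^{-x}\}\,dx\le e^{-5N}.
\end{equation}
Together with \eqref{eq:excess} and $\E X=0$, this gives
\begin{equation}\label{eq:reduce}
\E(B(T)-y)^+\le3\rho,\qquad
\As(P)\le2\,\E\{B(T)-A(T)\}^++2e^{-5N}.
\end{equation}

\emph{Stage 3: a contact point.}
For $0\le x\le y$ let
\[
g(x)=(1+2\rho)x-\frac{\rho x^2}{2y}.
\]
We claim that
\begin{equation}\label{eq:claim}
B(t)-g(A(t))\le100\rho\qquad(0\le t\le t_*).
\end{equation}
The claim implies $B-A\le2\rho A+100\rho+(B-y)^+$ for all $t\ge0$. Then
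\eqref{eq:reduce} gives $\As(P)\le231\rho$, and the theorem follows.

Suppose that \eqref{eq:claim} fails, and let $s\in(0,t_*]$ maximize its left
side. Then $B(s)>A(s)$. We check that $s\ne t_*$. In case (a),
Lemma~\ref{lem:basic}(i) gives
\[
\eta B(t_*)\le t_*+k(\eta)\le t_*+k(-\eta)=\eta A(t_*).
\]
In case (b), a maximum at $t_*$ would give $1/u(t_*)\ge(1+\rho)/\eta$, and then
$B(t_*)\le k'(\eta)<A(t_*)$. Thus $s$ is an interior maximum.

Put
\[
\kappa=g'(A(s))\in[1+\rho,1+2\rho],\qquad \theta=u(s),\qquad
\beta=B(s)-\kappa A(s).
\]
Concavity of $g$ gives $\beta>100\rho$. The first-order condition is
$v(s)=\kappa\theta$. Therefore
\begin{equation}\label{eq:contact}
\theta\le\frac{\eta}{1+\rho},\qquad L(\theta)=e^{\theta\beta}L(-\kappa\theta),
\end{equation}
where the equality comes from Lemma~\ref{lem:basic}(i). Maximality of $s$ gives
\begin{equation}\label{eq:slack}
\kappa A(t)+\beta-B(t)\ge\frac{\rho}{2y}\{A(t)-A(s)\}^2
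\qquad(0\le t\le t_*).
\end{equation}
Since $k'(\theta)=B(s)>100\rho$, \eqref{eq:small} shows that $\theta\ge1/N$.
In particular $\theta\beta\ge N^{-2}$.

Let $z_0=(1+\rho)y$ and $z=z_0+100\rho$. Then $z\le2y$ and $\theta z\le4N$.
Markov's inequality gives
\[
\log\PP_\theta(X>z_0)\le k(\eta)-k(\theta)-(\eta-\theta)z_0 .
\]
In case (a), we have $k(\eta)\le\eta y-t_*$ and
$k(\theta)\ge k(-\kappa\theta)\ge\theta z_0-t_*$. The right side is then at most
$-\rho\eta y\le-\rho N$. In case (b), convexity bounds it by
$-(\eta-\theta)\{y-k'(\eta)\}\le-\rho N/2$. In either case
\begin{equation}\label{eq:far}
\PP_\theta(X>z_0)\le N^{-10}.
\end{equation}

\emph{Stage 4: the tilted law has little mass beyond the contact point.}
Put
\[
Z=\kappa Y+\beta,\qquad D=(Z\wedge z)-(X\wedge z).
\]
Consider first the event $\{X\ge0\}$. If $T\le t_*$, then $Z\ge X$ by
\eqref{eq:slack}. If $T>t_*$, then $Z\ge z$. So $D\ge0$ on this event, and $D=0$
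when $X\ge z$. On the same event $Z\wedge z\ge(Y\wedge y)+100\rho$. By
\eqref{eq:excess}, \eqref{eq:tails} at $t=0$, \eqref{eq:W1} and $\E X^+=\E X^-$,
\[
\E[D;X\ge0]\ge\E(Y^+\wedge y)-\E X^++100\rho\,\PP(X\ge0)\ge47\rho .
\]
On $\{X<0\}$, with $A$ and $B$ evaluated at $T$,
\[
X-Z=(B-\beta-\kappa A)+(\kappa-1)(A+B)\le(B-y)^++2\rho(A+B).
\]
Thus $\E[D^-;X<0]\le15\rho$. Convexity of the exponential now gives
\begin{equation}\label{eq:gain}
\begin{split}
\E e^{\theta(Z\wedge z)}-\E e^{\theta(X\wedge z)}
&\ge\theta\big(\E[e^{\theta X}D;X\ge0]-15\rho\big)\\
&\ge\tfrac12\theta L(\theta)\,\E_\theta[D;X\ge0].
\end{split}
\end{equation}

We next bound the left side from above. The function
$x\mapsto e^{\theta((\kappa x+\beta)\wedge z)}$ has Lipschitz constant at most
$2\theta e^{4N}$. By \eqref{eq:W1}, \eqref{eq:contact} and \eqref{eq:far},
\[
\E e^{\theta(Z\wedge z)}\le L(\theta)+2\theta e^{-N},\qquad
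\E e^{\theta(X\wedge z)}\ge(1-N^{-10})L(\theta).
\]
Comparison with \eqref{eq:gain} yields $\E_\theta[D;X\ge0]\le3N^{-9}$.

Define
\[
x_1=\sup\{x\in S:\ x\le z_0,\ j(x)\le A(s)+\rho\}>0 .
\]
If $x_1<X\le z_0$, then $Y>A(s)+\rho$. Using \eqref{eq:slack} when $T\le t_*$
and $Z\ge z$ otherwise, we get
$D\ge\min\{\rho^3/(2y),100\rho\}\ge N^{-4}$. Markov's inequality and
\eqref{eq:far} give
\begin{equation}\label{eq:near}
\PP_\theta(X>x_1)\le4N^{-5}.
\end{equation}

\emph{Stage 5: the contradiction.}
Let $b=\min_{[0,s]}c$, so that $-y/2\le b\le0$. Since $c(s)>0$, the minimum is
attained at some $s_0<s$. Put $\theta'=u(s_0)<\theta$ and $V=X-b$. If $s_0>0$,
Lemma~\ref{lem:basic}(iv) gives $\E\sinh(\theta'V)=0$. If $s_0=0$, then
$\theta'=0$ and $\E V=0$.

We have $c(t)\ge b$ whenever $B(t)<x_1$. For $t\le s$ this holds by the choice
of $b$. For $t>s$ it follows from
$2c(t)\ge B(s)-A(s)-\rho\ge\beta-\rho>0$. Hence
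\[
\PP(V<-x)\le\PP(V>x)+\eps\qquad\text{for }0<x<w:=x_1-b .
\]
Indeed, if $b+x=B(t)>0$, then $b-x\le-A(t)$ and \eqref{eq:tails} applies. If
$b+x\le0$, use \eqref{eq:tails} at $t=0$.

Apply Lemma~\ref{lem:cross} with the parameters $\theta'<\theta$, and multiply
its conclusion by $e^{\theta b}/L(\theta)$. Since $x_1\le w\le2y$, we obtain
\[
\PP_\theta(X\le x_1)
\le e^{2\theta b}\frac{L(-\theta)}{L(\theta)}+2\eps\theta we^{\theta x_1}
\le e^{-\theta\beta}+8Ne^{-6N}.
\]
The last step uses $L(-\theta)\le L(-\kappa\theta)$ and \eqref{eq:contact}. With
\eqref{eq:near}, this gives
\[
1-4N^{-5}\le\exp(-N^{-2})+8Ne^{-6N},
\]
which is false for large $N$. This proves \eqref{eq:claim}.
\end{proof}

\subsection{The density--LR edge}

Density--LR coincidence does not supply the tail identity \eqref{eq:tails}, so
it needs a different argument.

\begin{theorem}[Fixed-null density--LR coincidence]\label{thm:dens}
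Suppose that Assumption~\ref{ass:main} holds. If $\pD=\pLR$ on $S$ for the null
law $P$, then $P$ is symmetric about its mean. Conversely, $\pD=\pLR$ if $f$ is
symmetric about the mean and strictly decreasing to its right in $S$.
\end{theorem}

\begin{proof}
For the converse, both $p$-values order observations by $|x|$. Assume now that
$\pD=\pLR$.

\emph{Stage 1: a mixture representation.}
The value $\pLR(x)$ is a strictly decreasing function of $I(x)$, and $\pD(x)$ is
a nondecreasing function of $f(x)$. Thus $I(x)<I(x')$ implies $f(x)>f(x')$. It
follows that $\Phi=f\circ B$ is decreasing, and that $f(-A(t))=\Phi(t)$ at every
continuity point of $\Phi$. So $f=\Phi\circ I$ almost everywhere on $S$.

By the layer-cake formula, there is a random index $T\in(0,\infty]$ such that,
given $T$, the variable $X$ is uniform on $[-A(T),B(T)]$. The value $T=\infty$
has positive probability only if $S$ is bounded, and then $A,B,c$ are extended
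by continuity. We tilt the joint law of $(T,X)$ by $e^{\theta X-k(\theta)}$ and
keep the notation $\PP_\theta$. The pair $(T,2c(T)-X)$ has the same null law as
$(T,X)$. Hence
\begin{equation}\label{eq:reflect}
\E c(T)=0,\qquad \E_\theta e^{-2\theta c(T)}=\frac{L(-\theta)}{L(\theta)}
\quad(\theta\in\Theta).
\end{equation}

Suppose that $c$ attains its infimum or supremum over $[0,\infty)$ at a point
$t$. Then $c(T)=c(t)$ almost surely. For $t=0$ this follows from the first
identity in \eqref{eq:reflect}. For $t>0$ it follows from the second identity at
$\theta=u(t)$ and Lemma~\ref{lem:basic}(iv). In either case $P$ is symmetric.

It remains to exclude the case where neither $c_-=\inf c$ nor $c_+=\sup c$ is
attained. In that case $c_-<0<c_+$, and these are the lower and upper limits of
$c$ at infinity. They may be infinite.

\emph{Stage 2: an inequality for each oscillation.}
Choose $r_n\to\infty$ with $0<c(r_n)\to c_+$. Let $b_n$ be the minimum of $c$ on
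$[0,r_n]$, attained at $t_n$. Then $b_n\to c_-$ and $t_n\to\infty$. Since
$b_n>c_-$, there is a first $t_n'>r_n$ with $c(t_n')=b_n$. Let $s_n$ maximize
$c$ on $[t_n,t_n']$. Then $c(s_n)\to c_+$, and for large $n$ both $t_n$ and $s_n$
are critical points of $c$. Dropping the index $n$, put
\[
\theta=u(t)=v(t),\qquad\eta=u(s)=v(s)>\theta,\qquad\Delta=c(s)-b .
\]

Let $V=X-b$ and $w=B(t')-b=A(t')+b$. The restriction of $P$ to
$[-A(t'),B(t')]$ is a mixture of uniform laws with midpoints at least $b$. Also
$\PP(V<-w)\le e^{-t'}$. Thus Lemma~\ref{lem:cross} applies with $\eps=e^{-t'}$.
Multiplying its conclusion by $e^{\eta b}/L(\eta)$ and using
Lemma~\ref{lem:basic}(iv) at $s$, we get
\[
\PP_\eta\{X\le B(t')\}\le e^{-2\eta\Delta}
+\frac{2\eta}{\theta}\,e^{\eta B(t')-t'-k(\eta)} .
\]
Since $\eta<u(t')$, Chernoff's bound gives
$\PP_\eta\{X>B(t')\}\le e^{\eta B(t')-t'-k(\eta)}$. The exponent equals
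$-K-2\eta\Delta$, where
\[
K=t'-\eta A(t')+k(-\eta)\ge0
\]
is the relative entropy of $\PP_{-v(t')}$ with respect to $\PP_{-\eta}$. Adding
the two probability bounds yields
\begin{equation}\label{eq:osc}
2\eta\Delta\le e^{2\eta\Delta}-1\le\frac{3\eta}{\theta}\,e^{-K}.
\end{equation}

\emph{Stage 3: passage to the limit.}
By \eqref{eq:osc}, $2\theta\Delta\le3$. Since $\Delta\to c_+-c_->0$, the
function $c$ is bounded, and $\theta$ and $\eta$ tend to the same finite
positive limit. It suffices to prove that $K\to\infty$, because \eqref{eq:osc}
would then force $\Delta\to0$.

By \eqref{eq:reflect}, $\E_{-\eta}e^{2\eta c(T)}=e^{2\eta c(s)}$. As
$c(T)\le c_+$ and $c(s)\to c_+$, it follows that $\PP_{-\eta}\{c(T)<0\}\to0$.

The law $Q=\PP_{-v(t')}$ has relative entropy $t'$ with respect to $\PP$, and
$\E_QX=-A(t')$. With $u'=u(t')$, the entropy inequality gives
\[
u'\,\E_Q\{2c(T)-X\}\le t'+\log\E e^{u'(2c(T)-X)}=t'+k(u')=u'B(t').
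\]
So $\E_Qc(T)\le c(t')=b\to c_-$, and $Q\{c(T)<0\}\to1$. One event therefore has
probability tending to $1$ under $Q$ and to $0$ under $\PP_{-\eta}$. This forces
$K\to\infty$.
\end{proof}

\section{Arbitrary sample size and finitely many null parameters}

For an i.i.d.\ sample of size $n$, we follow \cite[Section~4]{BH} and compute
each $p$-value from the marginal law of $T_n=X_1+\dots+X_n$.

\begin{corollary}[Three nulls suffice and two do not]\label{cor:three}
Suppose that Assumption~\ref{ass:main} holds, and fix $n\ge1$. Let
$\theta_1,\theta_2,\theta_3\in\Theta$ be distinct, with
$(\theta_3-\theta_1)/(\theta_2-\theta_1)$ irrational. If, at each of these
nulls, the LR $p$-value of $T_n$ equals its equal-tail or its density-ordered
$p$-value, then the NEF is Gaussian.

On the other hand, for every $\ell>0$ there is a non-Gaussian NEF satisfying
Assumption~\ref{ass:main} in which all three $p$-values agree for every $n$ and
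every null in $\ell\mathbb Z$.
\end{corollary}

\begin{proof}
The NEF of $T_n$ has cumulant transform $nk$ and satisfies
Assumption~\ref{ass:main} on $nS$. By Theorems~\ref{thm:upper} and
\ref{thm:dens}, the law of $T_n$ is symmetric under each $\theta_i$. Hence
$\Theta$ and $k''$ are invariant under reflection about each $\theta_i$. It
follows that $\Theta=\R$ and that $k''$ has the incommensurable periods
$2(\theta_2-\theta_1)$ and $2(\theta_3-\theta_1)$. Being continuous, $k''$ is
constant.

For the second assertion, take the generating density
$e^{-x^2/2}\{1+a\cos(\pi x/\ell)\}$, with $a\in(0,1)$ small enough to make it
log-concave. For $\theta\in\ell\mathbb Z$, the tilted density at $\theta+x$ is
proportional to $e^{-x^2/2}\{1\pm a\cos(\pi x/\ell)\}$. Its convolution powers
are symmetric, positive, log-concave and analytic, so they decrease strictly
away from their centers. All three $p$-values then order observations by
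distance from the center.
\end{proof}

The reflection step refines the argument in \cite[Theorem~2]{LMP} and
\cite[Lemma~A.2]{BH}, where every member of the family is assumed symmetric.

\section{Asymmetric examples and the lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c_1,\eps_1>0$ with the following property. Let
$\bullet\in\{\mathrm{ET},\mathrm{dens}\}$ and $0<\eps<\eps_1$. There is a law
$P$, with mean $m$ and a positive $C^\infty$ density $f$ on $\R$, such that:
\begin{enumerate}[label=(\roman*)]
\item $P$ generates a steep NEF with $\Theta=\R$, its variance is at least
$c_1$, and $\|P\|\le4$;
\item under the null $P$, we have $p_\bullet(x)=\pLR(x)$ whenever either value
exceeds $\eps$;
\item if $\bullet=\mathrm{ET}$, then $\As(P)\ge c_1\gamma(\eps)$;
\item if $\bullet=\mathrm{dens}$, then $(x-m)f'(x)<0$ for $x\ne m$, and
\[
\int_\R|f(m+x)-f(m-x)|\,dx\ge c_1\gamma(\eps).
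\]
\end{enumerate}
\end{theorem}

Part (ii) implies $|p_\bullet-\pLR|\le\eps$ everywhere. Thus
Theorems~\ref{thm:upper} and \ref{thm:lower} together prove \eqref{eq:main}.

We build $P$ from symmetric laws on nested intervals, together with two remote
components of tiny mass. A fixed-point argument positions the nested intervals
so that they are the LR acceptance intervals of the resulting law.

\begin{proof}
\emph{Stage 1: the components.}
Put
\[
R=\log(1/\eps),\qquad\lambda=\log R,\qquad r=\sqrt R,\qquad
\gamma=\lambda/R=\gamma(\eps),
\]
and let $R$ be large. Take independent random variables $\xi,G,U$ as follows.
\begin{itemize}
\item For ET, $\xi$ is uniform on $\{-1,1\}$, $G$ has the $\chi_1$ law, and we
set $d=0$.
\item For density ordering, $\xi$ is uniform on $[-1,1]$, $G$ has the $\chi_3$
law, and we set $d=1$.
\item In both cases, $U$ has a fixed $C^\infty$ density on $\R$ that is positive
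exactly on $(0,1)$.
\end{itemize}
Then $G\xi$ is standard normal. Let $L_0(\theta)=\E e^{\theta U\xi}$. Fix
$a>0$, independent of $R$, so small that
\begin{equation}\label{eq:n01}
0<n_0:=\frac{L_0'(1)}{L_0(1)}<n_1:=\frac{L_0'(1)+a}{L_0(1)}<1 .
\end{equation}
With $\omega(x)=2x^{d-1}e^{-x}$, define the measures
\begin{align*}
\nu&=\Law(U)+a\,\omega(r)\,\Law(r+U/R^2)+e^{-R}\Law(G),\\
\tau&=\frac{\omega(R)}R\,\Law\{\lambda+(R+U)\xi\}
+\frac{\omega(2R)}R\,\Law\{-\lambda+(2R+U)\xi\}.
\end{align*}
Let $\mathcal C$ be the set of $1$-Lipschitz functions
$\varphi:[0,\infty)\to[-\lambda,\lambda]$. For $\varphi\in\mathcal C$ put
\begin{equation}\label{eq:mu}
\mu_\varphi=\int\Law\{\varphi(w)+w\xi\}\,\nu(dw)+\tau .
\end{equation}
Its total mass lies in $[1,2]$. Let $P_\varphi$ be its normalization.

\emph{Stage 2: the fixed point.}
The law $P_\varphi$ has an everywhere finite cumulant transform $k_\varphi$, and
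its support is unbounded in both directions. Its Cram\'er transform $I_\varphi$
is therefore finite and analytic on $\R$, with $I_\varphi''>0$. For $w\ge0$, let
$\widetilde\varphi(w)$ be the midpoint of the sublevel interval of $I_\varphi$
of length $2w$. In particular $\widetilde\varphi(0)$ is the mean. These
intervals are nested, so $\widetilde\varphi$ is $1$-Lipschitz.

Since $P_\varphi$ is a mixture of symmetric laws with centers in
$[-\lambda,\lambda]$,
\[
|k_\varphi(\theta)-k_\varphi(-\theta)|\le2\lambda\theta\qquad(\theta>0).
\]
The proof of Lemma~\ref{lem:basic}(iii) uses neither a density nor centering, so
that statement applies and gives $|\widetilde\varphi|\le\lambda$. Thus
$\widetilde\varphi\in\mathcal C$.

The set $\mathcal C$ is convex and compact for the norm
$\sup_we^{-w}|\varphi(w)|$, and convergence in $\mathcal C$ is pointwise
convergence. If $\varphi_n\to\varphi$, dominated convergence gives
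$k_{\varphi_n}\to k_\varphi$ and $k'_{\varphi_n}\to k'_\varphi$ locally
uniformly. Hence the means converge and $I_{\varphi_n}\to I_\varphi$ pointwise.
For $w>0$, the number $\widetilde\varphi(w)$ is the unique zero of the strictly
increasing function $x\mapsto I_\varphi(x+w)-I_\varphi(x-w)$. It follows that
$\widetilde\varphi_n\to\widetilde\varphi$.

By Schauder's theorem, a continuous self-map of a compact convex subset of a
Banach space has a fixed point \cite[Theorem~11.1]{GT}. Choose
$\varphi=\widetilde\varphi$, and put $P=P_\varphi$ and $I=I_\varphi$. Then
$m=\varphi(0)$, and the LR acceptance intervals of $P$ are
\[
E_w=[\varphi(w)-w,\ \varphi(w)+w],\qquad w\ge0 .
\]

\emph{Stage 3: regularity.}
The even extension of $\varphi$ solves $\int_{-1}^1I'(\varphi(w)+sw)\,ds=0$. It
is analytic on $\R$ by the implicit function theorem. For $w>0$, differentiation
of $I(\varphi+w)=I(\varphi-w)$ gives
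\begin{equation}\label{eq:slope}
\varphi'(w)=\frac{v-u}{v+u},\qquad
u=I'(\varphi(w)+w)>0,\quad v=-I'(\varphi(w)-w)>0 .
\end{equation}
So $|\varphi'|<1$, and $\Psi(z)=z+\varphi(|z|)$ is an increasing analytic
diffeomorphism of $\R$. It maps $[-w,w]$ onto $E_w$.

Let $g$ be the density of $\int\Law(w\xi)\,\nu(dw)$. It is even, positive and
$C^\infty$, because $G\xi$ is normal and the density of $U$ is flat at $0$. Let
$J=[-R+\lambda,R-\lambda]$. The measure $\tau$ has a $C^\infty$ density in both
cases.

In the ET case, the integral in \eqref{eq:mu} is the image of $g(z)\,dz$ under
$\Psi$. The measure $\tau$ gives no mass to $J$ and equal masses to the two
sides of $J$.

In the density case, the integral in \eqref{eq:mu} has density
$g\circ\Psi^{-1}$, and $-g'(w)\,dw=\nu(dw)/(2w)$ on $(0,\infty)$. In particular
$g'<0$ there. The density of $\tau$ is constant on $J$ and nonincreasing away
from $J$. This proves the sign condition in (iv).

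In both cases $f$ is positive and $C^\infty$. Conditioning on the mixture
component shows that the variance is at least $\frac12\E(U\xi)^2$. Since
$|\varphi(w)+w\xi-m|\le2w$ and $|m|\le\lambda$, the weights in $\nu$ and $\tau$
give $\E e^{|X-m|/4}\le e^{1/2}+o(1)<2$. This proves (i).

\emph{Stage 4: agreement of the tests.}
For $w\le R/2$ we have $E_w\subset J$. By Stage~3, such an interval has equal
tails in the ET case and is a superlevel set of $f$ in the density case. Hence
$p_\bullet=\pLR$ on $E_{R/2}$. Outside this interval both $p$-values are at most
\[
P(\R\setminus E_{R/2})\le\nu((R/2,\infty))+\tau(\R)
\le e^{-R}\{\PP(G>R/2)+4/R\}\le\eps .
\]
This proves (ii).

\emph{Stage 5: asymmetry.}
Put $\delta(w)=\varphi(w)-m$, so that $|\delta(w)|\le w$. In the ET case, the
endpoints of $E_w$ for $w\le1$ are $q(p)$ and $q(1-p)$, where
$-dp=\nu(dw)/\{2\mu_\varphi(\R)\}$. Therefore
\[
\As(P)\ge\frac2{\mu_\varphi(\R)}\int_0^1|\delta|\,d\nu\ge\E|\delta(U)| .
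\]
In the density case, for $w\le1$ the symmetric difference of $E_w$ and its
reflection about $m$ has length $4|\delta(w)|$. It lies in $[m-2,m+2]$, where
$\tau$ has constant density. The layer-cake formula gives
\[
\int_{-2}^2|f(m+x)-f(m-x)|\,dx
\ge\frac1{\mu_\varphi(\R)}\int_0^14|\delta(w)|\,\frac{\nu(dw)}{2w}
\ge\E|\delta(U)| .
\]
Lemma~\ref{lem:asym} shows that $\E|\delta(U)|$ is at least a constant multiple
of $\gamma$. This completes (iii) and (iv).
\end{proof}

\begin{remark}[Origin of the two logarithms]
The remote components lie at distance of order $R=\log(1/\eps)$. They affect the
tilted mean only once $|\theta|$ is close to $1$. Their contribution then grows
like $e^{R|\theta|}$ on one side and like $e^{2R|\theta|}$ on the other. Raising
the tilted mean from order $1$ to order $\sqrt R$ therefore takes changes in
$|\theta|$ that differ between the two sides by a multiple of $(\log R)/R$. The
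component at distance $\sqrt R$ carries this difference back to the center of
the law.
\end{remark}

\section{Discussion}

The fixed-null symmetry theorem of \cite{BH} extends to both LR edges as an
exact statement, but the extension depends on agreement at arbitrarily small
levels. For example, some asymmetric null has identical equal-tail and LR tests
at every level above $10^{-100}$. Remark~\ref{rem:umpu} and \eqref{eq:main} give
the size of the contrast. Agreement above level $\eps$ bounds the normalized
asymmetry by a multiple of $\eps\log(1/\eps)$ for ET--UMPU, while the best
possible order for ET--LR is $\gamma(\eps)$.

The upper bound allows an error $\eps$ at every observation, whereas the
examples have no error unless both $p$-values are at most $\eps$. These two
notions of near-coincidence therefore have the same worst-case order for ET--LR.

Two questions are left open. We do not know whether $\gamma(\eps)$ is also an
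upper bound for density--LR in a suitable distance, since the proof of
Theorem~\ref{thm:dens} is qualitative. We also have not determined the rate for
log-concave null laws, where well-separated remote components are unavailable.

\appendix

\section{A single-crossing inequality}

The following lemma is a version, with an error term, of the cut criterion of
Karlin and Novikoff \cite{KN}.

\begin{lemma}\label{lem:cross}
Let $0\le\theta<\eta$, $w>0$ and $\eps\ge0$, and let $V$ satisfy
$\E e^{\eta|V|}<\infty$. Assume that $\E\sinh(\theta V)=0$ if $\theta>0$, and
that $\E V=0$ if $\theta=0$. Assume also that
\[
\PP(V<-x)\le\PP(V>x)+\eps\qquad(0<x<w).
\]
Then, with $1/0=\infty$,
\[
\E[e^{\eta V};V\le w]\le\E e^{-\eta V}+2\eps\eta\min\{w,1/\theta\}e^{\eta w}.
\]
\end{lemma}

\begin{proof}
For $x>0$ put $G_\pm(x)=\PP(\pm V>x)$. The moment assumption says that
$\int_0^\infty\cosh(\theta x)(G_+-G_-)\,dx=0$. Let
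$H=(G_++\eps)\mathbf 1_{(0,w)}-G_-$. Then
\[
\int_0^\infty\cosh(\theta x)H(x)\,dx\le\eps\int_0^w\cosh(\theta x)\,dx
\le\eps\min\{w,1/\theta\}\cosh(\theta w).
\]
The function $H$ is nonnegative before $w$ and nonpositive after $w$, and the
ratio $\cosh(\eta x)/\cosh(\theta x)$ is increasing. Therefore
\[
\int_0^\infty\cosh(\eta x)H(x)\,dx
\le\frac{\cosh(\eta w)}{\cosh(\theta w)}\int_0^\infty\cosh(\theta x)H(x)\,dx
\le\eps\min\{w,1/\theta\}e^{\eta w}.
\]
The left side is at least $\eta^{-1}\E\sinh\{\eta(V\wedge w)\}$. Finally,
\[
2\,\E\sinh\{\eta(V\wedge w)\}\ge\E[e^{\eta V};V\le w]-\E e^{-\eta V}.\qedhere
\]
\end{proof}

\section{Laplace-transform calculation for the examples}

We use the notation of the proof of Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:asym}
There is a constant $c_2>0$ such that, for all large $R$, every fixed point
$\varphi$ satisfies $\E|\delta(U)|\ge c_2\gamma$.
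\end{lemma}

\begin{proof}
Suppose instead that $\E|\delta(U)|=o(\gamma)$ along a sequence $R\to\infty$.
Since $\delta$ is $1$-Lipschitz, it tends to $0$ uniformly on $[0,1]$. Moreover:
\begin{itemize}
\item[($*$)] every fixed open subinterval of $(0,1)$ contains a point where
$\delta=o(\gamma)$ and a point where $\delta'=o(\gamma)$.
\end{itemize}
The first point exists because $U$ has a positive density. The second comes from
the mean value theorem, applied between two points of the first kind that stay a
fixed distance apart.

Put $\sigma=\delta(r)$ and $\zeta=m/\lambda$. Then $|\sigma|\le2\lambda$ and
$|\zeta|\le1$. Note that $\gamma r\to0$. We derive two incompatible estimates of
$\sigma$.

\emph{Stage 1: the Laplace transforms.}
Let
\[
L_\pm(\theta)=\int e^{\pm\theta(x-m)}\mu_\varphi(dx),\qquad
m_\pm=L_\pm'/L_\pm .
\]
The functions $m_\pm$ are increasing. The numbers $u=u(w)$ and $v=v(w)$ in
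\eqref{eq:slope} are determined by
\begin{equation}\label{eq:uv}
m_+(u)=w+\delta(w),\qquad m_-(v)=w-\delta(w).
\end{equation}
Write $K_\pm$ for the contribution to $L_\pm$ of the middle term of $\nu$, and
$H_\pm$ for the contribution of $\tau$. The first term of $\nu$ contributes
$L_0+O(\E|\delta(U)|)$. The last term contributes $O(e^{-R})$, because
$|\delta(w)|\le w$. The same estimates hold for first derivatives. Uniformly for
$\frac12\le\theta\le2$, we thus have
\begin{equation}\label{eq:split}
L_\pm=L_0+K_\pm+H_\pm+o(\gamma),\qquad
L_\pm'=L_0'+K_\pm'+H_\pm'+o(\gamma).
\end{equation}

The function $M(x)=\E e^{x\xi}$ is $\cosh x$ or $x^{-1}\sinh x$. It satisfies
$M(x)\sim M'(x)\sim e^x/(2x^d)$ as $x\to\infty$. Hence, on the same range of
$\theta$,
\begin{equation}\label{eq:K}
\begin{gathered}
K_\pm(\theta)=a\,\omega(r)M(\theta r)e^{\pm\theta\sigma}\{1+O(R^{-2})\},\\
K_\pm'(\theta)\sim rK_\pm(\theta)\sim
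a\,\theta^{-d}e^{(\theta-1)r\pm\theta\sigma},
\end{gathered}
\end{equation}
and $H_\pm'\asymp RH_\pm$. For $\theta=1+s\gamma$ with $|s|\le5$, the definition
of $\tau$ gives
\begin{equation}\label{eq:H}
H_+'(\theta)\asymp R^{\max\{s,\,2s-2\}-\zeta},\qquad
H_-'(\theta)\asymp R^{\max\{s-2,\,2s\}+\zeta}.
\end{equation}
By monotonicity, $H_\pm$ and $H_\pm'$ are $O(R^{-4})$ on $[\frac12,1-5\gamma]$.

\emph{Stage 2: $\sigma=o(\gamma r)$.}
Recall $n_0$ and $n_1$ from \eqref{eq:n01}. By ($*$), choose $w$ in a fixed
compact subinterval of $(n_0,n_1)$ with $\delta(w)=o(\gamma)$.

Suppose that $\sigma\ge0$. By \eqref{eq:K}, $K_+'(\frac12)=o(1)$ and
$K_+'(1-5\gamma)\ge a-o(1)$. Since $K_+\sim K_+'/r$, \eqref{eq:split} gives
\[
m_+(\tfrac12)\le n_0+o(1),\qquad m_+(1-5\gamma)\ge n_1-o(1).
\]
So $\frac12<u(w)<1-5\gamma$. On this range $m_+\le n_0+2K_+'+o(1)$. Thus
$K_+'(u)$, and with it $rK_+(u)$, is bounded below by a positive constant.

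Lemma~\ref{lem:basic}(iii) gives $L_+(u)\le e^{2u\delta(w)}L_-(u)$, and
$L_-(u)=O(1)$. By \eqref{eq:split} and \eqref{eq:K},
\[
K_+(u)\{1-e^{-2u\sigma}+O(R^{-2})\}=K_+(u)-K_-(u)\le o(\gamma).
\]
It follows that $\sigma=o(\gamma r)$. If $\sigma\le0$, the same argument applies
with the signs exchanged and $v$ in place of $u$.

\emph{Stage 3: $\sigma\sim-\gamma r/8$.}
Stage~2 gives $\sigma=o(1)$. Uniformly for $|s|\le5$, we therefore have
\begin{equation}\label{eq:window}
m_\pm(1+s\gamma)=\frac{L_0'(1)+a+H_\pm'(1+s\gamma)+o(1)}
{L_0(1)+H_\pm(1+s\gamma)+o(1)} .
\end{equation}
By \eqref{eq:H}, this equals $n_1+o(1)$ at $s=-5$ and has order $R$ at $s=5$.

Fix $w_0\in(n_1,1)$. The estimates that follow are uniform in $w\in[w_0,r]$. The
functions $w\pm\delta(w)$ are increasing, so they lie between $w_0-o(1)$ and
$2r$. Hence
\[
u=1+s_+\gamma,\qquad v=1+s_-\gamma,\qquad |s_\pm|\le5 .
\]
By \eqref{eq:slope}, $\delta'=O(\gamma)$, and so $\delta=o(1)$ on $[w_0,r]$. Both
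means in \eqref{eq:uv} are thus $w+o(1)=o(R)$. Since $H_\pm'\asymp RH_\pm$,
equation \eqref{eq:window} forces $H_\pm=o(1)$ at $s=s_\pm$. It then gives
$H_\pm'\asymp w-n_1\asymp w$ there.

Put $\ell=(\log w)/\lambda$, so that $-o(1)\le\ell\le\frac12$. Taking logarithms
in \eqref{eq:H} yields
\[
\max\{s_+,2s_+-2\}=\ell+\zeta+o(1),\qquad
\max\{s_--2,2s_-\}=\ell-\zeta+o(1).
\]
Because $|\ell\pm\zeta|\le\frac32+o(1)$, the solutions are
$s_+=\ell+\zeta+o(1)$ and $s_-=(\ell-\zeta)/2+o(1)$. By \eqref{eq:slope},
\[
\delta'(w)=-\frac\gamma4\Big\{\frac{\log w}{\lambda}+3\zeta+o(1)\Big\},
\qquad w_0\le w\le r .
\]
By ($*$), some point of $(w_0,1)$ has $\delta'=o(\gamma)$. Hence $\zeta=o(1)$.
Now integrate up to $r$ from a point of $(w_0,1)$ where $\delta=o(\gamma)$.
Since $\log r=\lambda/2$, we obtain
\[
\sigma=-\{\tfrac18+o(1)\}\gamma r .
\]
This contradicts Stage~2.
\end{proof}

\end{document}
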